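# Eulerian or Lagrangian? The Price of Dimension in Flow Map Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous-time flow maps are distilled with an Eulerian or a Lagrangian objective. The two have the same solution, yet the Lagrangian one has been reported to win on two-dimensional data and to over-smooth images. We prove that finite student capacity alone can produce such a reversal, even with a perfect teacher.

Stop-gradient Eulerian distillation is nearly optimal within its student class, by a factor that is independent of the dimension and requires no regularity of the data. Lagrangian distillation has no such guarantee: it can erase all texture even when the student class approximates the flow map with vanishing error per pixel. For affine students and nearly Gaussian data, we show that its worst-case error amplification is $d^{3/8+o(1)}$. When the teacher fits a finite training set exactly, we also obtain a polynomial-versus-exponential separation in sample complexity.

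## 1 Introduction

Consistency models [3] and flow maps [2, 4] replace the many steps of a diffusion sampler by a few learned jumps. A jump from noise level $t$ to level $s$ can be trained by differentiating in $t$ (Eulerian map distillation) or in $s$ (Lagrangian map distillation). Sabour, Fidler and Kreis [1] tested stop-gradient versions of both, AYF-EMD and AYF-LMD. The Lagrangian version was better in two dimensions. On ImageNet it gave overly smooth samples, with a one-step FID of 12.45 against 3.32.

Both objectives identify the true flow map when the student is unrestricted. We therefore ask what each does when the student can only approximate that map.

The difference lies in where the teacher is evaluated. The Eulerian objective evaluates it on noised data, and approximation errors add up along the trajectory. The Lagrangian objective evaluates it on the student's outputs. In high dimension, a small flaw can make an output look more like a rare, textureless image than a typical one. A perfect teacher then completes it as a textureless image.

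**Contributions.** *(i)* We prove a dimension-free oracle inequality for AYF-EMD. *(ii)* We construct data on which Lagrangian students lose all texture, whatever their hidden features, provided these obey a prescribed smoothness bound. *(iii)* We determine the sharp exponent $3/8$ of Lagrangian error amplification for affine students. *(iv)* We separate the objectives exponentially in sample complexity. *(v)* We show that their ranking can flip in one dimension.

## 2 Background

**Flow Maps.** Let $Y\sim p$ have finite moments of all orders, and let $p_t$ be the law of $x_t=Y+tZ$, with $Z\sim\mathcal N(0,I_d)$. This is the interpolant of [1] after rescaling space and time. Noise levels lie in $[t_0,t_1]$, and $T=\log(t_1/t_0)$. The probability flow ODE has velocity
$$v(x,t)=-t\nabla\log p_t(x)=\frac{x-\mathbb E[Y\mid x_t=x]}{t}.$$
Its flow map from level $t$ to level $s$ is $f^*(\cdot,t,s)$. We will use Tweedie's identity
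$$-t^2\nabla^2\log p_t=I-t^{-2}\operatorname{Cov}(Y\mid x_t)\preceq I.\tag{1}$$
We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ for the $L^2$ norm under the input law. An error of $o(\sqrt d)$ is a vanishing error per pixel.

**Students.** A student has the form
$$f(x,t,s)=x+W(t,s)\,\phi(x,t,s),\qquad W(t,t)=0.$$
The features $\phi$ are the last hidden layer of any network, and may have been learned. We take them to be linearly independent and smooth, with derivatives of polynomial growth. The readout $W$ is a free $C^1$ function of $(t,s)$.

Let $V$ be the span of the features at $(t,s)$, and let $P$ be the coordinatewise orthogonal projection onto $V$ in $L^2(p_t)$. The student's error and the best error of any readout are
$$\operatorname{err}(t,s)=\|f-f^*\|,\qquad \varepsilon(t,s)=\min_W\|x+W\phi-f^*\|.$$

**The Two Objectives.** Put $\mathrm df/\mathrm dt=\partial_tf+(\nabla_xf)v$. For any positive time weighting, the stop-gradient updates of $W$ in [1, Thms. 3.2 and 3.3] vanish exactly when
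$$P\,\frac{\mathrm df}{\mathrm dt}=0\quad\text{(Eulerian)},\qquad P\big(\partial_sf-v(f,s)\big)=0\quad\text{(Lagrangian)}.$$
We call the solutions *Eulerian* and *Lagrangian students*. For given features, each condition is an ODE for $W$ with a unique solution. A stationary point of the whole network satisfies the corresponding condition for its own features.

**Roughness.** The features have *roughness at most $\kappa$* if every fixed linear combination $\psi$ of them satisfies, at all $(t,s)$,
$$\big(t^2\|\nabla\psi\|^2+t^4\|\nabla^2\psi\|^2\big)^{1/2}+\big\|(I-P)(t\partial_t\psi+t^2\Delta\psi)\big\|\le\kappa\|\psi\|.$$

## 3 Distillation with Finite Capacity

Sec. 3.1 gives the guarantee for Eulerian students. Sec. 3.2 shows that Lagrangian students have no such guarantee, and Sec. 3.3 measures the gap. Secs. 3.4 and 3.5 treat finite data and low dimension.

### 3.1 Eulerian Distillation is Dimension-Free

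For any student let $\eta(t,s)=\|P\,\mathrm df/\mathrm dt\|$. This is zero for an Eulerian student. If the student is stationary for an inexact teacher $\hat v$, such as an autoguided one, then $\eta\le\|(\nabla_xf)(\hat v-v)\|$.

**Theorem 3.1** (Proof in Appendix). *For every data distribution, dimension and student:*

*(a) With arbitrary features,*
$$\operatorname{err}(t,s)\le\int_s^t\eta(r,s)\,\mathrm dr+\Big(2\int_s^t\varepsilon(r,s)\Big\|\frac{\mathrm df}{\mathrm dr}\Big\|\,\mathrm dr\Big)^{1/2}.$$

*(b) With features of roughness at most $\kappa$,*
$$\operatorname{err}(t,s)\le\varepsilon(t,s)+\int_s^t\Big(\eta(r,s)+\frac{\kappa\,\varepsilon(r,s)}r\Big)\mathrm dr.$$
*In particular, an Eulerian student has $\operatorname{err}(t,s)\le(1+\kappa T)\sup_r\varepsilon(r,s)$.*

*(c) The polynomials of degree at most $k$ have roughness at most $k$.*

No Lipschitz constant of the teacher appears, and the data may be discrete or lie on a manifold. Part (a) needs no roughness bound. It uses the tangent norm, which training already computes.

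### 3.2 Lagrangian Distillation Can Erase All Texture

Split the coordinates into $m=\lceil\log^2d\rceil$ *layout* coordinates and $n=d-m$ *texture* coordinates.

**Theorem 3.2** (Proof in Appendix). *Fix $t_0\in(0,1]$. For all sufficiently large $d$ and every $\kappa\ge1$, there are a distribution $p$ and a level $t_1$, with $T=O(\log\kappa d)$, such that:*

*(a) The texture of the data is drawn from $\mathcal N(0,I_n)$, except that it is zero with probability at most $e^{-m}$. For all $s\le t$, the flow map is within $d^{1/2-1/16}$ of a linear map in $L^2(p_t)$.*

*(b) Take any features of roughness at most $\kappa$ that include the input coordinates. Let $f$ be the Lagrangian student, or let $W(t_1,\cdot)$ minimize the Lagrangian loss $\int_{t_0}^{t_1}\|\partial_sf-v(f,s)\|^2\mathrm ds$. Then the texture of $f(\cdot,t_1,t_0)$ is within $o(\sqrt d)$ of $t_0/t_1$ times the input texture. Its output law is at $W_2$ distance at least $0.4\sqrt d$ from $p_{t_0}$.*

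The texture of the output thus consists only of leftover noise. The teacher is exact, and one distribution defeats all admissible features at once. On the same data, Theorem 3.1 gives error $o(\sqrt d)$ for the Eulerian polynomial student of any degree $1\le k\le d^{1/20}$.

### 3.3 The Exact Price of Dimension

Is high dimension necessary for this failure? For affine students we can find the exact dependence on $d$. Let $W_2(p,G)\le\varepsilon$ for a Gaussian $G=\mathcal N(\mu,\Sigma)$, with $\Sigma\preceq t_1^2I$ and $0<\varepsilon\le t_1$. In this subsection the Lagrangian student is trained and run on Gaussian inputs with law $G_{t_1}$. Put
$$L=2+\log\frac{d\,t_1}{\min(\varepsilon,t_0)}.$$

**Theorem 3.3** (Proof in Appendix). *Let $\mathcal E$ be the $W_2$ distance from $p_{t_0}$ to the output law of the affine Lagrangian student.*

*(a) Always $\mathcal E\le CL^{16}d^{3/8}\varepsilon$, for an absolute constant $C$.*

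*(b) For every $c>0$ and all sufficiently large $d$, there is an instance with $L=O(\log d)$ and $\mathcal E\ge d^{3/8-c}\varepsilon$.*

For comparison, the affine Eulerian student has error at most $3\varepsilon$ on these inputs (App. B.6).

The exponent comes from three regimes. Errors hardly grow while $s\gg\varepsilon$. They can then grow like $s^{-3}$, until they reach the size $s\sqrt d$ of the remaining noise. This happens at $s\approx\varepsilon d^{-1/8}$.

### 3.4 An Exponential Gap in Sample Complexity

Let $p$ live on the sphere of radius $\sqrt d$, and let $t_0\le1\le t_1$. Draw $N$ training points, and train with the exact velocity and the noised marginals of their empirical law. Errors are still measured against $p$ and its flow map. Define the quantization error $Q_N$ by
$$Q_N^2=\inf_{|A|\le N}\mathbb E\operatorname{dist}(Y,A)^2.$$

**Theorem 3.4** (Proof in Appendix).

*(a) With probability at least $0.99$, the Eulerian polynomial student of degree $k\ge1$ satisfies, for all $s$,*
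$$\operatorname{err}(t_1,s)\le(1+kT)\sup_t\varepsilon(t,s)+(2dt_1/t_0)^{C_k}N^{-1/2}.$$

*(b) Take any training set and any Lagrangian student whose features include the coordinates. Every interval $[s,2s]\subset[t_0,t_1]$ contains an output level at which its $W_2$ distance from $p$ is at least $Q_N^2/(11\sqrt d)$.*

*(c) If $p$ is uniform, then $Q_N^2\ge d-2\log N$, and affine students achieve $\varepsilon(t,s)\le5$ for $s\le1$.*

For uniform data, polynomially many samples therefore give the Eulerian student error $O(kT+1)$. The Lagrangian lower bound is $\sqrt d/22$ for all $N\le e^{d/4}$, regardless of width or roughness.

### 3.5 In Low Dimension the Ranking Can Flip

The Eulerian objective differentiates the student in space, so it pays for roughness.

**Proposition 3.5** (Proof in Appendix). *Let $d=1$, $p=\mathcal N(0,1)$ and $[t_0,t_1]=[1,2]$. Use the features $x+\delta\cos(x^2/\delta^2)$ and $1+\delta\sin(x^2/\delta^2)$. The Lagrangian student has error $\varepsilon(t,s)\le\delta$. For some fixed $(t,s)$, the Eulerian error stays bounded away from zero as $\delta\to0$.*

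## 4 Related Work

**Error Bounds for Flow Maps.** The closest work is that of Boffi, Albergo and Vanden-Eijnden [2]. They bound the Wasserstein error by the value of either loss, with an exponential Lipschitz factor in the Lagrangian case. They also suggest that spatial gradients hurt the Eulerian loss, which Proposition 3.5 supports. Chen et al. [5] derive sampling guarantees from a small consistency loss. Approximation and estimation rates for structured data appear in [8, 9]. We instead compare stop-gradient stationary points with the best approximation in the student class, and prove lower bounds that separate the objectives.

**Stop-Gradient Training.** Shen et al. [6] and Nath et al. [7] study stationarity and convergence of these objectives, including their functional gradient flows. Vouitsis et al. [10] show empirically that objectives with the same ideal solution can give very different samples. Jiang and Zou [11] find that consistency distillation reduces memorization. Theorem 3.4(a) uses the equivalence of continuous-time consistency distillation and consistency training from [3].

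**Tools and Antecedents.** Quasi-optimality of projected dynamics is classical in temporal-difference learning [14] and in the Dirac–Frenkel principle [15]. Theorem 3.1 follows that pattern and obtains its constant from Bochner's formula [16]. Our lattice layouts resemble the parallel pancakes of [17, 18]. The high likelihood of blurry images was documented in [13], and the exponential sample requirement of empirical scores in [12].

## 5 Conclusions

With finite capacity, the two objectives have different weaknesses. Eulerian distillation pays for rough features, but its approximation factor does not depend on dimension. Lagrangian distillation can amplify small errors by a power of the dimension and can remove nearly all fine detail. Natural next questions are the sharp exponent for nonlinear students and whether a combined objective avoids both weaknesses.

# Appendix

## A Limitations

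We analyze stationary points and, in Theorem 3.2, loss minimizers. We do not prove that training reaches them. The readout is free at each pair of times, and tangent normalization and warmup are not modeled.

The exponent $3/8$ is proved only for affine students. The exponent $1/16$ is not optimized, and the layout coordinates in that construction have large variance. Our lower bounds exhibit a mechanism for over-smoothing, but they do not show that it caused the ImageNet results of [1].

## B Proofs

### B.1 Theorem 3.1: The Eulerian Oracle Inequality

Fix $s$ and evaluate all functions along a random ODE trajectory $X_t\sim p_t$. All norms then belong to one $L^2$ space, and $f^*(X_t,t,s)=X_s$ is constant in $t$. Write $E=f-f^*=a+b$ with $a=PE$. Then $\|b\|=\varepsilon(t,s)$ and $E'=\mathrm df/\mathrm dt$, and $E=0$ at $t=s$.

(a) We have
$$\tfrac12(\|E\|^2)'=\langle E',a\rangle+\langle E',b\rangle\le\eta\|E\|+\varepsilon\|E'\|.$$
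The claimed bound is a supersolution of this inequality.

(b) Let $\mathcal L=\Delta+\nabla\log p_t\cdot\nabla$. For a fixed combination $\psi$ of features,
$$t\,\frac{\mathrm d\psi}{\mathrm dt}=(t\partial_t\psi+t^2\Delta\psi)-t^2\mathcal L\psi.$$
The integrated Bochner formula [16] and (1) give
$$\|\mathcal L\psi\|^2=\|\nabla^2\psi\|^2-\mathbb E\langle\nabla\psi,(\nabla^2\log p_t)\nabla\psi\rangle\le\|\nabla^2\psi\|^2+t^{-2}\|\nabla\psi\|^2.$$
The integrations by parts are valid because all factors grow polynomially. Hence $\|(I-P)\,\mathrm d\psi/\mathrm dt\|\le\kappa\|\psi\|/t$.

Differentiating the coefficients of $a$ only produces terms in $V$, so $\|(I-P)a'\|\le\kappa\|a\|/t$. Since $\langle a,b\rangle=0$ for all $t$,
$$\tfrac12(\|a\|^2)'=\langle E',a\rangle-\langle b',a\rangle=\langle E',a\rangle+\langle b,a'\rangle\le(\eta+\kappa\varepsilon/t)\|a\|.$$
Integrate, and add $\|b\|$.

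(c) The polynomial space is independent of $t$ and preserved by $\Delta$. Given $Y$, expand $\psi(Y+tZ)$ into Hermite components $\psi_j$ of degree $j\le k$ in $Z$. Then
$$t^2\|\nabla\psi\|^2+t^4\|\nabla^2\psi\|^2=\sum_{j\le k}\big(j+j(j-1)\big)\|\psi_j\|^2\le k^2\|\psi\|^2.\qquad\square$$

### B.2 Lattice Layouts

Both constructions use the periodic density
$$\vartheta_b(\theta)=\sum_{j\in\mathbb Z}\frac{e^{-(\theta-j)^2/2b^2}}{\sqrt{2\pi}\,b}=1+2\sum_{l\ge1}e^{-2\pi^2l^2b^2}\cos(2\pi l\theta).$$
For $S\gg h$, let $\Lambda_h$ be the measure on $h\mathbb Z$ whose masses are $h$ times the density of $\mathcal N(0,S^2)$. Its total mass $\vartheta_{S/h}(0)\ge1$ is exponentially close to one. Comparing tail sums with integrals shows that, once normalized, it is within $Ch$ of $\mathcal N(0,S^2)$ in $W_2$.

Completing the square gives
$$\frac{\Lambda_h*\mathcal N(0,t^2)}{\mathcal N(0,S^2+t^2)}(x)=\vartheta_b(\beta x/h),\qquad\beta=\frac{S^2}{S^2+t^2},\quad b=\frac{\sqrt\beta\,t}h.\tag{2}$$
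The velocity therefore differs from that of $\mathcal N(0,S^2)$ by
$$\frac ht\,b^2\Big|\frac{\vartheta_b'}{\vartheta_b}\Big|\le C\,\frac ht\,e^{-b^2}.\tag{3}$$
For $b\ge1$, (3) follows from the Fourier series. For $b\le1$, write $b^2\vartheta_b'/\vartheta_b=\mathbb E[j\mid\theta]-\theta$. This posterior mean is increasing and equals $\theta$ at the integers, so the difference is at most one.

### B.3 Theorem 3.2: Erasure of Texture

Constants may depend on $t_0$. Set
$$\alpha=n^{-1/15},\qquad h=\alpha\sqrt{n/m},\qquad S=\kappa^2n^{20},\qquad t_1=nS,$$
$$p\ \propto\ \Lambda_h^{\otimes m}\otimes\mathcal N(0,I_n)+e^{-m}\,\mathcal N(0,S^2I_m)\otimes\delta_0.$$
At level $s$, write a point as $(\ell,su)$. Put $\lambda=1/(1+s^2)$, $\theta=\beta\ell/h$ and $\Theta=\prod_i\vartheta_b(\theta_i)$. By (2), the posterior probability $q$ of the textured component satisfies
$$q\le e^m\,\Theta\,(1-\lambda)^{n/2}e^{\lambda|u|^2/2}\le e^m\,\Theta\exp\Big(\frac\lambda2(|u|^2-n)-\frac{n\lambda^2}4\Big).\tag{4}$$
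By (3), the teacher is
$$v=\Big(\frac{s\ell}{S^2+s^2}+w,\ \ u-\lambda qu\Big),\qquad|w|\le Cq\sqrt m\,\frac hs\,e^{-b^2}.\tag{5}$$
Note that $\int_{t_0}^{t_1}e^{-b^2}\mathrm ds/s=O(\log n)$.

**Step 1: the flow map is nearly linear.** Compare with the flow of $\mathcal N(0,S^2I_m)\otimes\mathcal N(0,I_n)$, which is linear and contracts as $s$ decreases. The velocities differ by $(w,\lambda(1-q)u)$, and $\mathbb E_{p_s}[(1-q)|u|^2]\le ne^{-m}$. Integrating along the exact trajectory, the flow maps differ by at most
$$C\sqrt m\,h\log n+C\sqrt{ne^{-m}}=O(\alpha\sqrt n\log n).$$
This proves (a).

Now write the input as $(\ell_1,t_1z)\sim p_{t_1}$, and the student's output at level $s$ as
$$\big(a_s\ell_1+\xi_s,\ s(z+e_s)\big),\qquad a_s=\sqrt{(S^2+s^2)/(S^2+t_1^2)}.$$
The entries of $\xi_s$ and $e_s$ lie in $V$. We call $\xi=e=0$ the *blank student*.

**Step 2: the student misses the lattice.** Suppose $s\le h$ and $\|\xi_s\|\le n\sqrt S$. We claim that
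$$\mathbb P\big(\operatorname{dist}(\theta,\mathbb Z^m)\le\sqrt m/5\big)\le Cn^{-8}.\tag{6}$$
Let $Z$ be the layout part of the input noise. Then $\theta=\omega Z+\psi$, where $\omega=\beta a_st_1/h\ge S/(4h)$. The roughness bound gives $\|\nabla_Z\psi\|\le\kappa n\sqrt S/h$.

Let $F:\mathbb R^m\to[0,1]$ be $\mathbb Z^m$-periodic and $1$-Lipschitz, and let $U$ be uniform on $[0,1]^m$. Replacing $Z$ by $Z+U/\omega$ changes its law by at most $\sqrt m/\omega$ in total variation. It changes $\psi$ by at most $2\sqrt m\|\nabla_Z\psi\|/\omega$ in $L^1$. This follows from Cauchy–Schwarz, since the density ratios of the shifted Gaussians have $L^2$ norm at most $2$. Finally, $\omega Z+\psi+U$ is uniform modulo $\mathbb Z^m$. Hence
$$\Big|\mathbb EF(\theta)-\int_{[0,1]^m}F\Big|\le\frac{\sqrt m\,(1+2\|\nabla_Z\psi\|)}\omega\le n^{-8}.$$
Take $F=1$ within distance $\sqrt m/5$ of the lattice and $F=0$ beyond distance $\sqrt m/5+1$. A uniform point has mean squared distance $m/12$, so Hoeffding's inequality gives $\int F\le e^{-cm}$. This proves (6).

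**Step 3: off the lattice, the teacher adds no texture.** Keep the hypotheses of Step 2. Call an input *bad* if the event in (6) occurs or $|z|^2>n(1+\alpha^2/200)$. Bad inputs have probability $O(n^{-8})$.

For $b\le1$ we have $\vartheta_b(\theta)\le(C/b)e^{-\operatorname{dist}(\theta,\mathbb Z)^2/2b^2}$. Let $b_0$ be a small absolute constant. For $s\le b_0h$ and inputs that are not bad,
$$\Theta\le(C/b)^me^{-m/(50b^2)}\le e^{-2m-m/(100b^2)}\le e^{-2m-\lambda\alpha^2n/100}.$$
By (4), $q\le e^{-m}$ unless $|u|^2>n(1+\lambda/2+\alpha^2/50)$.

In that remaining case $|u|^2\ge(1+\chi)|z|^2$, where $\chi=\lambda/2+\alpha^2/100$. Since $u=z+e_s$,
$$|e_s|\ge|u|\big(1-(1+\chi)^{-1/2}\big)\ge\frac{|u|}{2+2/\chi}.$$
So for every input, $q|u|\le(2+2/\chi)|e_s|+|z|(e^{-m}+\mathbf 1_{\rm bad})$. Hölder's inequality gives
$$\|qu\|\le(2+2/\chi)\|e_s\|+1\qquad(s\le b_0h).\tag{7}$$

**Step 4: the blank student has small loss.** Its residual is $(-w,\lambda qz)$. By (5), the levels $s\ge b_0h$ contribute at most $Cmh+Cn/h^3$ to the loss. At smaller levels, Step 3 gives $q\le e^{-m}$ except on bad inputs, so they contribute $O(1)$. The minimal Lagrangian loss is therefore at most $Cmh$.

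**Step 5: conclusion.** Let $\rho=\partial_sf-v(f,s)$, with layout and texture blocks $\rho_1,\rho_2$. By (5),
$$\partial_s(\xi_s/a_s)=(w+\rho_1)/a_s,\qquad s\,\partial_se_s=-\lambda qu+\rho_2.$$
For a Lagrangian student, $\rho_1\perp\xi_s$ and $\rho_2\perp e_s$, so the residual does not affect the norms of $\xi_s$ and $e_s$. Set $\bar\rho=0$ in that case, and $\bar\rho=\|\rho\|$ for a minimizer. In both cases $\int\bar\rho^2\mathrm ds\le Cmh$.

For $s\le h$ we have $\int_s^\infty(a_s/a_t)^2\mathrm dt\le4S$. Thus
$$\|\xi_s\|\le C\sqrt m\,h\log n+C\sqrt{Smh}\le n\sqrt S,$$
and (7) applies. For $s\ge b_0h$ we use $\|qu\|\le\|e_s\|+2\sqrt n$ instead.

Now $-s\,\partial_s\|e_s\|\le\lambda\|qu\|+\bar\rho$, and
$$\int_{t_0}^\infty\lambda\Big(2+\frac2\chi\Big)\frac{\mathrm ds}s\le\int_{t_0}^\infty\Big(2\lambda+\min\Big\{4,\frac{200}{\alpha^2s^2}\Big\}\Big)\frac{\mathrm ds}s\le4\log\frac1\alpha+C.$$
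Grönwall's inequality yields
$$\|e_{t_0}\|\le C\alpha^{-4}\big(1+\sqrt n/h^2+\sqrt{mh}\big)\le Cm\,n^{29/60}=o(\sqrt n).$$
The texture of the student therefore has norm $(t_0+o(1))\sqrt n$, while that of $p_{t_0}$ has norm $(\sqrt{1+t_0^2}+o(1))\sqrt n$. Their difference bounds $W_2$ from below, and $\sqrt{1+t_0^2}-t_0>0.41$. $\square$

**Intuition:** The data contain off-lattice layouts only together with blank texture. A student that cannot resolve the lattice is therefore taught to produce blank texture.

### B.4 Theorem 3.3(a): The Upper Bound

Translate so that $\mu=0$, and write the input as $(\Sigma+t_1^2I)^{1/2}Z$. We work in the Euclidean space of affine maps $AZ+\mathbf b$, with the $L^2$ norm. Define
$$\Psi(f)=-s^2\,\mathbb E\log p_s(f),\qquad\Psi_G(f)=-s^2\,\mathbb E\log G_s(f).$$
By (1), $\nabla^2\Psi\preceq I$. The function $\Psi_G$ is convex.

Primes denote derivatives in $\tau=-\log s$. The Lagrangian student solves $f'=-\nabla\Psi(f)$, and $g=(\Sigma+s^2I)^{1/2}Z$ solves $g'=-\nabla\Psi_G(g)$. Put $e=f-g$, which vanishes at $t_1$. Then $\mathcal E\le\|e_{t_0}\|+\varepsilon$. Joint convexity of relative entropy gives
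$$\Psi(g)-\Psi_G(g)=s^2\,\mathrm{KL}(G_s\,\|\,p_s)\le\varepsilon^2/2.\tag{8}$$

**Step 1: growth at rate at most three.** Add to $f=AZ+\mathbf b$ an independent centered Gaussian with covariance $(s^2I-AA^\top)_+$. By (1), this raises $\Psi$ by at most half the trace of that covariance. Cross-entropy dominates entropy, so
$$\Psi(f)\ge H(f):=\frac{ds^2}2\log(2\pi\mathrm e)+\sum_i\Big(s^2\log\max(\sigma_i,s)-\frac{(s^2-\sigma_i^2)_+}2\Big),$$
where the $\sigma_i$ are the singular values of $A$. The same bound holds for $\Psi_G$, with equality at $g$.

Each summand plus $\sigma_i^2/2$ extends to an even convex function of $\sigma_i$. Summing an even convex function over the singular values gives a convex function of the matrix [19]. So $H+\|\cdot\|^2/2$ is convex. Since $H$ touches $\Psi_G$ from below at $g$, it follows that
$$K(w):=\Psi(g+w)-\Psi_G(g)-\langle\nabla\Psi_G(g),w\rangle+\tfrac12\|w\|^2\ge0.$$
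A nonnegative function with Hessian at most $2I$ satisfies $\|\nabla K\|^2\le4K$. Thus $\sqrt K$ is $1$-Lipschitz, and (8) gives $\|\nabla K(e)\|\le2(\|e\|+\varepsilon)$. As $e'=e-\nabla K(e)$,
$$\|e\|'\le3\|e\|+2\varepsilon.\tag{9}$$

**Step 2: little growth at large noise.** Let $s\ge\varepsilon$, $r=s^2\log(G_s/p_s)$ and $D(w)=(\Psi-\Psi_G)(g+w)$. Subscripted norms are taken under $G_s$.

By (8) and Pinsker's inequality, $\|r\|_1\le s^2(\mathrm{KL}+\sqrt{2\mathrm{KL}})\le2\varepsilon s$. Jensen's inequality gives $|r(x)|\le|x|^2+\mathbb E|Y|^2+\operatorname{tr}\Sigma$, so $\|r\|_2\le Cdt_1^2$. Interpolating,
$$\|r\|_{L/(L-1)}\le\|r\|_1^{1-2/L}\|r\|_2^{2/L}\le C\varepsilon s.$$

Suppose $\|w\|\le cs/L$, and let $\varrho$ be the density of the law of $g+w$ relative to $G_s$. Then $\log\varrho$ is a quadratic polynomial with $\|\log\varrho\|_2\le C\|w\|/s$. Gaussian hypercontractivity gives $\|\log\varrho\|_j\le j\|\log\varrho\|_2$ for $j\ge2$. Summing the exponential series, $\|\varrho-1\|_L\le CL\|w\|/s$. By Hölder's inequality,
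$$|D(w)-D(0)|=|\mathbb E_{G_s}[(\varrho-1)r]|\le CL\varepsilon\|w\|.$$

Since $\Psi_G$ is convex and $\nabla^2D\preceq I$, whenever $\|e\|\le cs/(2L)$ we have
$$\langle e',e\rangle\le-\langle\nabla D(e),e\rangle\le L\big(D(e)-D(e+e/L)\big)+\frac{\|e\|^2}{2L}\le CL^2\varepsilon\|e\|+\frac{\|e\|^2}{2L}.$$
Because $T\le L$, a continuity argument gives $\|e_s\|\le CL^3\varepsilon$ for all $s\ge s_1:=C'L^4\varepsilon$.

**Step 3: little movement at small noise.** The function
$$\Phi_s(x)=-s^2\log\mathbb E\,e^{-|x-Y|^2/2s^2}$$
differs from $-s^2\log p_s$ by a constant. It is nonnegative, and it is nondecreasing in $s$ by the power mean inequality. Hence $(\mathbb E\Phi_s(f))'\le-\|f'\|^2$, and Cauchy–Schwarz gives
$$\|f_{t_0}-f_s\|^2\le L\,\mathbb E\Phi_s(f_s).$$
By (1), $\sqrt{2\Phi_s}$ is $1$-Lipschitz. With (8), this gives
$$\mathbb E\Phi_s(f_s)\le\|e_s\|^2+2\,\mathbb E\Phi_s(g_s)\le\|e_s\|^2+\varepsilon^2+s^2\big(d+\log\det(I+\Sigma/s^2)\big).$$
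Since $\|g_s-g_{t_0}\|\le s\sqrt d$, we obtain
$$\|e_{t_0}\|\le C\sqrt L\,\big(\|e_s\|+\varepsilon+s\sqrt{dL}\big).\tag{10}$$

Use Step 2 down to $s_1$, and then (9) down to $s_2=\varepsilon d^{-1/8}$. This gives
$$\|e_{s_2}\|\le C(s_1/s_2)^3L^3\varepsilon\le CL^{15}d^{3/8}\varepsilon.$$
Apply (10) at $s_2$. Any portion of a regime outside $[t_0,t_1]$ is omitted. $\square$

### B.5 Theorem 3.3(b): The Matching Construction

We use a sequence of rare components with decreasing texture variance. Each attracts the student until its own lattice becomes visible, and then the next takes over.

**Construction.** Fix a small $\delta>0$. Put $\gamma=1+\delta$, $\nu=4\gamma^{-6}\ge3$ and $n=\lfloor d/2\rfloor$. Choose a constant $K$ large in terms of $\delta$, and then a constant $B$ large in terms of $K$ and $\delta$. Take $t_0=1$ and $t_1=S=n^5$. Define
$$s_j=\gamma^j\log n,\qquad\bar\zeta(s)=\frac{(s_0/s)^\nu}{2s_0^2},\qquad M(s)=n\bar\zeta(s)^2.$$
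Let $J$ be the last index with $M(s_J)\ge\log^2n$. Then $s_J=n^{1/(2\nu)+o(1)}$.

There are $n$ texture coordinates and $d-n$ layout coordinates. Component $j\in\{0,\dots,J\}$ is a product measure. Its first $m_j$ layout coordinates follow $\Lambda_{h_j}$ and the others follow $\mathcal N(0,S^2)$, where
$$h_j=s_j/B,\qquad m_j=\big\lceil M(s_j)e^{4\pi^2B^2/\gamma}\big\rceil\le n.$$
Its texture is $\mathcal N(0,c_jI_n)$. The main component $J$ has weight $1$ and $c_J=1$. Each component $j<J$ has weight $n^{-3}$ and
$$c_j=1-2\gamma^{-3}s_j^2\bar\zeta(s_j)\in(0,1).$$
Let $p$ be the normalized mixture, and $G=\mathcal N(0,S^2I)\otimes\mathcal N(0,I_n)$. Then
$$W_2(p,G)\le\varepsilon:=C\sqrt{m_J}\,h_J+1=n^{1/(2\nu)+o(1)}.$$

**Reduction to one variable.** Both $p$ and $G$ are invariant under sign changes and under permutations of the texture. By uniqueness, the student is linear and diagonal, with texture $a(s)z$ for $z\sim\mathcal N(0,I_n)$.

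By (3), its layout coefficients are $\sqrt{S^2+s^2}+O(s_J\log n)$. So for $s\le s_J$ and each $j$, the phases in (2) are independent and uniform modulo one, up to total variation $e^{-n}$.

Put
$$\zeta=\log\frac{1+s^2}{a^2},\qquad\zeta_j=\log\frac{1+s^2}{c_j+s^2}\ge0,\qquad\chi=\frac{|z|^2}n.$$
Let $q_j$ be the posterior weights of the components at the student's output. With $\tau=-\log s$, stationarity reads
$$\frac{\mathrm d\zeta}{\mathrm d\tau}=\frac{2s^2}{1+s^2}\,\mathbb E\Big[\chi\sum_jq_j(e^{\zeta_j}-1)\Big]\ge0,\qquad\zeta(t_1)=0.\tag{11}$$

Fix $s\in[s_j,s_{j+1}]$ with $j\le J-2$, and suppose $\zeta\le\bar\zeta(s)$. The estimates below hold with probability $1-o(1)$, uniformly in $s$. We abbreviate $M=M(s)$. The prior weights change log-likelihoods by $O(\log n)=o(M)$.

**Texture likelihoods.** For $i<J$,
$$\zeta_i/\bar\zeta=(2\gamma^{-3}+o(1))(s/s_i)^{\nu-2},\tag{12}$$
and $\zeta_J=0$. We have $\bar\zeta=o(1)$ and $|\chi-1|=o(\bar\zeta)$. So for $i\ge j$, the texture log-likelihood of component $i$ relative to the main component is
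$$\frac n2\big[\zeta_i-\chi e^{-\zeta}(e^{\zeta_i}-1)\big]=\frac n4\,\zeta_i(2\zeta-\zeta_i)+o(M).\tag{13}$$

**Layout likelihoods.** Let $\Theta_i$ be the product of the $m_i$ factors (2) of component $i$. For $b\ge1$, the Fourier series gives
$$\int_0^1\vartheta_b^{-1}\le1+Ce^{-4\pi^2b^2},\qquad\int_0^1\vartheta_b^{1/2}\le1-ce^{-4\pi^2b^2}.$$
The second integral is nondecreasing in $b$, by Jensen's inequality. For component $i$ we have $b=(1-o(1))Bs/s_i$. For large $B$, Markov's inequality applied to $\Theta_j^{-1}$, $\Theta_i^{1/2}$ and $\Theta_i$ gives, respectively,
$$\log\Theta_j\ge-\frac MK,\qquad\log\Theta_i\le-KM\ \text{ if }\gamma s\le s_i\le Ks,\qquad\log\Theta_i\le\log n\ \text{ for all }i.\tag{14}$$

**Earlier components lose.** The total posterior weight of the components $i\ge j+2$, which include the main one, is $o(1)$ in each of two cases.

1. *Suppose $s\ge s_J/K$.* By (13) and (14), all these components have log-weight at most $-(K-1)M$. Component $j$ has log-weight at least $-2M$.
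2. *Suppose $\zeta=\bar\zeta$.* By (12), $\zeta_j/\bar\zeta$ lies in $[2\gamma^{-3},2\gamma^{-1}]$ up to $o(1)$. So component $j$ has log-weight at least $\delta M/3$. Components $i\ge j+2$ with $s_i\le Ks$ have at most $-(K-1)M$. Those with $s_i>Ks$ have $\zeta_i\le2\bar\zeta/K$, and hence log-weight at most $2M/K$.

Every component $i\le j+1$ has $\zeta_i\ge(2\gamma^{-5}-o(1))\bar\zeta$. In both cases, (11) therefore gives
$$\frac{\mathrm d\zeta}{\mathrm d\tau}\ge(4\gamma^{-5}-o(1))\,\bar\zeta\ge\sqrt\gamma\,\frac{\mathrm d\bar\zeta}{\mathrm d\tau}.$$
By case 1 and the choice of $K$, $\zeta$ reaches $\bar\zeta$ before $s$ falls to $s_J/K$. By case 2 it cannot cross back. Thus $\zeta(s_0)\ge1/(2\log^2n)$, and by (11) the same bound holds at $t_0=1$.

At that level the student's texture has norm $\sqrt{2n}\,e^{-\zeta/2}$, while that of $p_{t_0}$ has norm $\sqrt{2n}\,(1-O(n^{-2}))$. Hence
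$$\mathcal E\ge c\sqrt n/\log^2n=n^{1/2-1/(2\nu)-o(1)}\,\varepsilon.$$
As $\delta\to0$ we have $\nu\to4$, and the exponent tends to $3/8$. $\square$

**Intuition:** Following one fixed rare component makes $\zeta$ grow at rate $2$. A component can lie almost twice as far out as the student and still be likelier than the main one. Repeatedly switching to such a component raises the rate to $4$. The absolute error $s\zeta\sqrt n$ then grows at the rate $3$ allowed by (9).

### B.6 Theorem 3.4: Finite Data

(a) Let $\phi$ list the monomials of degree at most $k$, and absorb the skip connection so that $f=W\phi$. Since $v=\mathbb E[Z\mid x_t]$, the Eulerian condition is
$$(\partial_tW)\,\Gamma+WB=0,\qquad\Gamma=\mathbb E[\phi\phi^\top],\qquad B=\mathbb E[((\nabla\phi)Z)\,\phi^\top],\tag{15}$$
with $\phi$ evaluated at $Y+tZ$. Let $K$ denote quantities bounded by $(2dt_1/t_0)^{C_k}$, and mark empirical quantities with hats.

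The entries of $\Gamma$ and $B$ are linear combinations of data moments of degree at most $2k$. By Chebyshev's inequality, with probability at least $0.99$,
$$|\hat\Gamma-\Gamma|+|\hat B-B|\le K/\sqrt N\quad\text{for all }t.$$
For fixed $y$ on the sphere, the coefficients of a polynomial $\psi$ are recovered from the Hermite coefficients of $\psi(y+t\,\cdot)$ by a linear map of norm at most $K$. Hence $\Gamma,\hat\Gamma\succeq I/K$.

Since $\partial_t\hat\Gamma=\hat B+\hat B^\top$, the empirical version of (15) keeps $\operatorname{tr}(\hat W\hat\Gamma\hat W^\top)$ constant. Thus $|\hat W|+|\partial_t\hat W|\le K$. So $\hat W$ satisfies the population equation (15) up to $K/\sqrt N$, which gives $\eta\le K/\sqrt N$. Apply Theorem 3.1(b) and (c).

(b) The entries of $f$ lie in $V$, so $\langle\partial_sf-\hat v(f,s),f\rangle=0$. Let $R(s)$ be the expected squared distance from the student's output to a training point drawn from the teacher's posterior at that output. Put $M(s)=d-\|f\|^2$. All training points have squared norm $d$, so the stationarity identity becomes $(M/s)'=-R/s^2$, with the derivative taken in $s$. Integrating,
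$$2M(s)-M(2s)\ge\min_{[s,2s]}R.$$
Let $\omega$ be the largest $W_2$ distance to $p$ on $[s,2s]$. We may assume $\omega\le Q_N\le\sqrt d$. Distance to the training set is $1$-Lipschitz, so $R\ge(Q_N-\omega)^2$ on this interval. Also $|M|\le3\sqrt d\,\omega$. Hence $(Q_N-\omega)^2\le9\sqrt d\,\omega$, which gives $Q_N^2\le11\sqrt d\,\omega$.

(c) The uniform law satisfies $\mathbb Ee^{\langle w,Y\rangle}\le e^{|w|^2/2}$. By Jensen's inequality, every event $A$ has $|\mathbb E[Y\mid A]|^2\le2\log(1/\mathbb P(A))$. Averaging over the cells of a quantizer gives $Q_N^2\ge d-2\log N$.

The flow is radial, and
$$\mathbb E\Big(|x_t|-\sqrt{d(1+t^2)}\Big)^2\le\frac{\operatorname{Var}|x_t|^2}{d(1+t^2)}\le4t^2.$$
So for $s\le1$, the linear map $x\mapsto\sqrt{(1+s^2)/(1+t^2)}\,x$ is within $2s+2\sqrt{1+s^2}\le5$ of $f^*$. $\square$

**The comparison in Sec. 3.3.** For $k=1$, equation (15) involves only the first two moments. The affine Eulerian student is therefore the flow map of the Gaussian $G'$ with the mean and covariance of $p$. This map is a contraction. Gelbrich's bound [20] states that $W_2(G',G)\le W_2(p,G)$. On inputs from $G_{t_1}$, the output law is thus within $\varepsilon$ of $G'_{t_0}$ and within $3\varepsilon$ of $p_{t_0}$.

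### B.7 Proposition 3.5: The One-Dimensional Example

Here $v=tx/(1+t^2)$ and $f^*=cx$ with $0<c\le1$. Taking $W=(c-1,0)$ shows that $\varepsilon\le\delta$.

For the Lagrangian student, $a=P(f-f^*)$ solves $\partial_sa=sa/(1+s^2)$ and vanishes at $s=t$. So $a=0$, and the error equals $\varepsilon$.

For the Eulerian student, write $f=x+w_1\phi_1+w_2\phi_2$. Odd integrands have mean zero, and $\mathbb E[x^{2j}e^{i\lambda x^2}]=O(\lambda^{-j-1/2})$. As $\delta\to0$, uniformly in $t\in[1,2]$,
$$\mathbb E[\phi\phi^\top]\to\begin{pmatrix}1+t^2&0\\0&1\end{pmatrix},\qquad\mathbb E[v(\partial_x\phi)\phi^\top]\to\begin{pmatrix}t&-t\\t&0\end{pmatrix},\qquad\mathbb E[v\phi^\top]=(t,0).$$
The readout therefore converges to the solution of
$$(1+t^2)w_1'+t(1+w_1+w_2)=0,\qquad w_2'=tw_1,\qquad w(s)=0.$$
For $s=1$ we get $w_2''(1)=-1/2$, so $w_2(t)\ne0$ for some $t>1$. The mean of $f-f^*$ converges to $w_2(t)$, which bounds the error from below. $\square$
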